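# Going for Space: Tight Bounds for Dense Max-Cut in a Few Passes and Dense r-CSPs in One

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the memory that a randomized streaming algorithm needs to construct a solution of an $n$-variable $r$-CSP with additive error $\epsilon n^r$. For Max-Cut, when $\epsilon$ is sufficiently small and $n\ge1/\epsilon^2$, the answer is $\Theta(n/\epsilon^2)$ bits in one pass and $\Theta(n\log(1/\epsilon)+1/\epsilon^4)$ bits in any constant number $p\ge2$ of passes. Both bounds are attained by an algorithm which, apart from constant time per edge, has the running time $O(n/\epsilon^2)+2^{O(1/\epsilon^2)}$ of Yaroslavtsev's sublinear algorithm.

For arbitrary constraints of fixed arity $r\ge2$ over an alphabet of size $k$, one pass takes $\Theta(nk^r\log k/\epsilon^2)$ bits, when $\epsilon$ is sufficiently small and $n\ge\log k/\epsilon^2$. All lower bounds are unconditional. The previous bound for constructing a cut of a dense graph was $\Omega(n)$, for one pass.

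## 1 Introduction

A nearly optimal solution of a dense CSP can be found without reading most of the input. Yaroslavtsev [Yar14] constructs a cut within $\epsilon n^2$ of the maximum in time $O(n/\epsilon^2)+2^{O(1/\epsilon^2)}$, and gives a query lower bound matching the first term. He asks whether these results carry over to streams, with time and space both sublinear. We determine how small the space can be for Max-Cut in any constant number of passes, and for $r$-CSPs in one pass.

In our model the vertex set is known in advance. The edges of a simple graph arrive in an adversarial order, which is the same in every pass. An $r$-CSP has at most one constraint on each set of $r$ variables, and each constraint arrives as a truth table $[k]^r\to\{0,1\}$. After the last pass the algorithm writes a solution, which must be within $\epsilon n^r$ of the optimum with probability at least $2/3$. The lower bounds do not charge for time, random bits or the output. Logarithms are binary, and $\operatorname{sign}(0)=1$.

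### 1.1 Previous work

| | Max-Cut, one pass | Max-Cut, constant $p\ge2$ | $r$-CSP, one pass |
|---|---|---|---|
| [GGR98], run on a stream | | $O(n\log\frac1\epsilon)+\tilde O(\epsilon^{-7})$ | |
| [LNSW26] | $\Omega(n)$, $O(n/\epsilon^2)$ | $O(n/\epsilon^2)$ | $O(n/\epsilon^2)$ for fixed $k$ |
| This paper | $\Theta(n/\epsilon^2)$ | $\Theta(n\log\frac1\epsilon+\epsilon^{-4})$ | $\Theta(nk^r\log k/\epsilon^2)$ |

*Table 1: Bits needed to construct a solution, in the parameter ranges of Theorems 1.1–1.3.*

**Sampling algorithms.** Goldreich, Goldwasser and Ron [GGR98] first select partitions of small samples, and then place each vertex by counting its neighbors in them. Each stage can be done in one pass. Mathieu and Schudy [MS08] analyzed the greedy algorithm underlying [Yar14]. It is now known that $O(\epsilon^{-2})$ sampled vertices determine the value of Max-Cut to within $\epsilon n^2$ [BK26, BW26, He26]. Bender and Krauthgamer [BK26] also recover a cut, using a linear program built from $O(n/\epsilon^2)$ further entries.

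**Query lower bounds.** For estimating the value, He [He26] proves lower bounds of $\Omega(\epsilon^{-4})$ non-adaptive and $\Omega(\epsilon^{-3})$ adaptive queries. Such bounds do not imply space bounds, since a streaming algorithm sees every edge.

### 1.2 Related work in streaming algorithms

The closest work is by Liu, Nguyen, Singer and Woodruff [LNSW26]. Besides the results in Table 1, they prove a tight one-pass bound for constructing $(1-\epsilon)$-approximate cuts in graphs with $\Theta(n/\epsilon^2)$ edges. The lower bounds of [KK19, AN21, FMW25] concern the value in sparse graphs and are at most linear in $n$.

One of our arguments concerns the *coin problem* of computing the majority of random bits. Logarithmic lower bounds for it, including versions with many copies, are due to [BGW20] for one pass and [BGL+24] for several. We follow their idea of charging information at every scale, and give a short proof of the variant we need.

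### 1.3 Our results and techniques

**Theorem 1.1.** *There is $\epsilon_0>0$ such that the following holds for $\epsilon\le\epsilon_0$ and $n\ge\epsilon^{-2}$. Every $p$-pass algorithm that constructs a cut within $\epsilon n^2$ of the maximum uses*
$$\Omega\left(\frac{n\log(1/\epsilon)+\epsilon^{-4}}{p}\right)$$
*bits. If $p=1$, it uses $\Omega(n/\epsilon^2)$ bits.*

**Theorem 1.2.** *In the same range, such a cut can be constructed in two passes with $O(n\log(1/\epsilon)+\epsilon^{-4})$ bits, or in one pass with $O(n/\epsilon^2)$ bits. In both cases the time is $O(1)$ per edge plus $O(n/\epsilon^2)+2^{O(1/\epsilon^2)}$, and the algorithm discards all but $O(n/\epsilon^2)$ edges on sight.*

Thus a second pass improves the memory per vertex exponentially when $n\ge\epsilon^{-4}$. When $n=\Theta(\epsilon^{-2})$, no constant number of passes is asymptotically better than storing the adjacency matrix.

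**Theorem 1.3.** *Fix $r\ge2$. There is $\epsilon_r>0$ such that for $k\ge2$, $\epsilon\le\epsilon_r$ and $n\ge\epsilon^{-2}\log k$, the one-pass space complexity of constructing an assignment within $\epsilon n^r$ of the optimum is $\Theta(nk^r\log k/\epsilon^2)$. The constants depend only on $r$.*

In particular, for $r\ge4$ and growing $k$, the term $O(nk^4/\epsilon^2)$ in the running time stated in [Yar14] cannot become a one-pass space bound.

Section 2 proves the terms of Theorem 1.1 that grow with $n$. As in [Yar14], a complete bipartite graph pins down part of the cut. In the one-pass bound the pinning edges arrive last, as in [LNSW26].

The term $\epsilon^{-4}$, proved in Section 3, is harder: with several passes, the algorithm can read the pinning edges first. We therefore hide the good cut from both halves of the stream. There are $d=\Theta(\epsilon^{-2})$ candidates. At one of them, the two halves are correlated through an unknown word of a code with large dual distance. Testing one candidate costs $\Omega(d)$ bits of communication, and we show that these costs add. The Fourier property of such codes was used in [KN06], and our rectangle argument is a corruption bound in the style of [Raz92]. To enforce the code with bounded edge weights, we use a random embedding of $\ell_2$ into $\ell_1$, as in [FLM77].

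The algorithm of Section 4 places each vertex greedily against one of $O(\epsilon^{-2})$ partitions of a single sample. This averaging resembles the fictitious cuts of [MS08]. We choose the partitions by online gradient ascent [Zin03], and use the sampling bound and minimax argument of [BK26]. Section 5 proves Theorem 1.3.

In each lower bound, $c$ is a sufficiently small constant, and $\epsilon_0$ or $\epsilon_r$ is chosen after it. We use Khintchine's inequality in the form $\mathbb E|\sigma_1+\dots+\sigma_j|\ge\sqrt{j/2}$ for independent uniform signs.

## 2 Max-Cut

In this section and the next, fix an algorithm as in Theorem 1.1 that uses $s$ bits. Put
$$T=\lfloor c/\epsilon^2\rfloor,\qquad L=\lfloor n/(3T)\rfloor,\qquad h=LT,\qquad m=\lfloor h/2\rfloor .$$
Then $h\ge n/6$, $m\ge n/13$ and $2h+m\le n$.

An instance is specified by $X_1,\dots,X_T\in\{\pm1\}^m$ and $x\in\{\pm1\}^T$. It has $m$ *free* vertices and $2h$ *anchors*. The remaining vertices are isolated. The anchors form sets $C_{t,\sigma}$ of size $L$, for $t\in[T]$ and $\sigma=\pm1$.

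Block $t$ of the stream joins each free vertex $v$ to all of $C_{t,X_t(v)}$. Give the anchors in $C_{t,\sigma}$ the label $\sigma x_t$. After the $T$ blocks, the stream lists all edges between anchors with opposite labels. Write $D=\sum_tx_tX_t$.

**Lemma 2.1.** *The output and $x$ determine a vector $y\in\{\pm1\}^m$ such that, for every $x$ and uniformly random $X_1,\dots,X_T$,*
$$\mathbb E\langle y,D\rangle\ge m\sqrt T/5 .$$

*Proof.* Exchange the sides of the output if necessary, so that $j\le h$ anchors disagree with their labels. Say $j_1$ of them have one label and $j_2$ the other. Moving them to their labels gains
$$hj-2j_1j_2\ge hj/2\ge mj$$
edges between anchors and loses at most $mj$ other edges. Let $-y_v$ be the side of the free vertex $v$. The resulting cut has size $h^2+mh/2+L\langle y,D\rangle/2$. So whenever the algorithm succeeds,
$$\langle y,D\rangle\ge\|D\|_1-2\epsilon n^2/L\ge\|D\|_1-156\sqrt c\,m\sqrt T .$$
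When it fails, $\langle y,D\rangle\ge-\|D\|_1$. The variable $\|D\|_1$ has mean at least $m\sqrt{T/2}$ and variance at most $mT$. Hence
$$\mathbb E\langle y,D\rangle\ge\tfrac13m\sqrt{T/2}-\sqrt{mT}-156\sqrt c\,m\sqrt T\ge m\sqrt T/5 .\qquad\blacksquare$$

**Lemma 2.2.** *If $p=1$, then $s=\Omega(n/\epsilon^2)$.*

*Proof.* Take $x$ uniformly at random, and fix the algorithm's random bits so that the inequality of Lemma 2.1 holds on average over $x$. Let $Z$ be the state after block $T$, and put $\beta_t(Z)=\mathbb E_x[x_t\,y(Z,x)]$. Bessel's inequality gives $\sum_t\|\beta_t(z)\|_2^2\le m$ for every state $z$. Thus each of the at most $2^s$ variables $\sum_t\langle\beta_t(z),X_t\rangle$ is subgaussian with variance proxy $m$. It follows that
$$\frac{m\sqrt T}5\le\mathbb E\max_z\sum_t\langle\beta_t(z),X_t\rangle\le\sqrt{2ms\ln2},$$
so $s=\Omega(mT)$. $\blacksquare$

**Lemma 2.3.** *For every $p$, we have $ps=\Omega(n\log(1/\epsilon))$.*

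*Proof.* Take $x=(1,\dots,1)$ and fix the random bits so that the inequality of Lemma 2.1 holds. For a random vector $Y$, write $\|Y\|^2=\mathbb E\|Y\|_2^2$.

Let $W$ list the states at the ends of the $p$ passes. For $0\le b\le T$, let $Z_b$ consist of $W$ and the $p$ states reached after $b$ blocks, one from each pass. It has at most $2ps$ bits. For $1\le t\le b$, define
$$\varphi(t,b)=\big\|\mathbb E[X_t\mid X_{<t},Z_b]\big\|^2 .$$
The coordinates of $X_t$ are independent and uniform given $X_{<t}$. Pinsker's inequality, applied to each coordinate, gives $\varphi(t,b)\le2\ln2\cdot I(X_t;Z_b\mid X_{<t})$. By the chain rule,
$$\sum_{t\le b}\varphi(t,b)\le3ps\qquad\text{for every }b.\tag{1}$$

Now partition $[T]$ into intervals, and let $\mathcal G$ consist of the variables $Z_a,Z_b$ for all its intervals $(a,b]$. A possible value of $\mathcal G$ occurs exactly when, in every pass, each interval takes its prescribed entry state to its prescribed exit state. These are separate conditions on the intervals. Hence the intervals are independent given $\mathcal G$, and the conditional law of $(a,b]$ depends only on $(Z_a,Z_b)$. This has two consequences.

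First, put $D_I=\sum_{t\in I}X_t$. For distinct intervals $I,J$,
$$\mathbb E\big\langle\mathbb E[D_I\mid\mathcal G],\mathbb E[D_J\mid\mathcal G]\big\rangle=\mathbb E\langle D_I,D_J\rangle=0 .$$
Since $\mathcal G$ determines $y$, Lemma 2.1 and Cauchy–Schwarz give
$$\frac{mT}{25}\le\big\|\mathbb E[D\mid\mathcal G]\big\|^2=\sum_I\big\|\mathbb E[D_I\mid\mathcal G]\big\|^2.\tag{2}$$

Second, $Z_a$ is a function of $W$ and $X_{\le a}$, because $W$ determines the starting state of every pass. For $t$ in an interval $(a,b]$ of the partition, the pair $(X_{<t},Z_b)$ therefore determines $(Z_a,Z_b)$. So
$$\big\|\mathbb E[X_t\mid\mathcal G]\big\|^2=\big\|\mathbb E[X_t\mid Z_a,Z_b]\big\|^2\le\varphi(t,b).\tag{3}$$

Let $\ell=400^j\le T/100$ with $j\ge1$. Let $\psi_\ell(b)$ be the sum of $\varphi(t,b)$ over all $t\ge1$ with $\ell/400\le b-t<\ell$. In an interval $I=(a,b]$ of length at most $\ell$, separate the last $\ell/400$ indices and apply (3) to the others. This gives
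$$\big\|\mathbb E[D_I\mid\mathcal G]\big\|^2\le m\ell/200+2\ell\,\psi_\ell(b).$$

Cut $[T]$ after every $b$ in one residue class modulo $\ell$. At most $2T/\ell$ intervals end in that class. A possible final interval contributes at most $m\ell\le mT/100$ to (2). Hence $2\ell\sum_b\psi_\ell(b)\ge mT/50$, where $b$ ranges over the class. Adding the $\ell$ classes yields
$$\sum_{b=1}^T\psi_\ell(b)\ge mT/100 .$$
There are $\Omega(\log T)$ choices of $\ell$, and they involve disjoint sets of pairs $(t,b)$. By (1), $3psT=\Omega(mT\log T)$. $\blacksquare$

## 3 The quartic term

Let $d$ be the largest power of two that is at most $c/\epsilon^2$, and let $N=10^5d$. Terms $o(1)$ refer to $d\to\infty$.

We use Gallager's theorem on low-density parity-check codes [Gal63]. It gives a constant $\delta>0$ and, for all large $d$, a $4d\times N$ matrix over $\mathbb F_2$ with these properties:

- each column has four ones and each row has $10^5$ ones;
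- any $\lfloor\delta N\rfloor$ columns are linearly independent.

For $z\in\{\pm1\}^{4d}$, let $\chi_u(z)$ be the product of the four signs selected by column $u$. For uniform $z$,
$$\mathbb E\prod_{u\in I}\chi_u(z)=0\qquad\text{whenever }1\le|I|\le\delta N.\tag{4}$$

Alice and Bob hold matrices $A,B\in\{\pm1\}^{N\times d}$. With $\circ$ denoting the coordinatewise product, define
$$\Phi(A,B)=\frac1{N\sqrt d}\ \max_{w\in\{\pm1\}^d,\ z\in\{\pm1\}^{4d}}\big\|Aw+\chi(z)\circ Bw\big\|_1 .$$

**Definition 3.1 (Null and planted inputs).** Let $H$ be a $d\times d$ Hadamard matrix. Given real $N\times d$ matrices $G,G'$, put
$$A=\operatorname{sign}(GH),\quad B=\operatorname{sign}(G'H),\quad\xi=\operatorname{sign}(G),\quad\xi'=\operatorname{sign}(G').$$
Under $P_0$, the entries of $G,G'$ are independent standard Gaussians. Under $P_1$, choose $i\in[d]$ and $z$ uniformly, and give $(G,G')$ the following density with respect to $P_0$:
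$$\prod_{u=1}^N\left(1+\tfrac12\chi_u(z)\xi_{ui}\xi'_{ui}\right).$$

Each of $A,B$ is uniform under both laws, and the two are independent under $P_0$. Let $\mu$ be the expected absolute value of a sum of $2d$ independent uniform signs, divided by $\sqrt d$.

**Lemma 3.1.** *With probability $1-o(1)$, we have $\Phi\le\mu+0.02$ under $P_0$ and $\Phi\ge\mu+0.06$ under $P_1$.*

*Proof.* Under $P_0$, the normalized objective of a fixed pair $(w,z)$ has mean $\mu$. Each of the $2Nd$ input signs changes it by at most $2/(N\sqrt d)$. By McDiarmid's inequality it exceeds $\mu+0.02$ with probability at most $e^{-N/10^4}=e^{-10d}$. There are only $2^{5d}$ pairs.

Under $P_1$, condition on $(i,z)$ and let $w$ be row $i$ of $H$. Fix $u$ and write
$$F=(Aw)_u/\sqrt d,\quad F'=(Bw)_u/\sqrt d,\quad\zeta=\xi_{ui},\quad\zeta'=\xi'_{ui}.$$
Under $P_0$, the pairs $(F,\zeta)$ and $(F',\zeta')$ are independent, identically distributed and symmetric under negation. Therefore
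$$\mathbb E_1|F+\chi_u(z)F'|=\mu+\frac12\,\mathbb E_0\left[\zeta\zeta'\,\frac{|F+F'|-|F-F'|}2\right].$$
Put $\phi_t(a)=\operatorname{sign}(a)\mathbf 1[|a|>t]$. The fraction inside the expectation equals $\int_0^\infty\phi_t(F)\phi_t(F')\,dt$. So the expectation is
$$\int_0^\infty\big(\mathbb E_0[\zeta\phi_t(F)]\big)^2dt\ \ge\ \left(\int_0^1\mathbb E_0[\zeta\phi_t(F)]\,dt\right)^2=\big(\mathbb E_0[\zeta\operatorname{clip}(F)]\big)^2,$$
where clip is the projection onto $[-1,1]$.

The variable $\sqrt dF$ is a sum of signs of $d$ independent Gaussians, each having correlation $d^{-1/2}$ with $G_{ui}$. Hence $\mathbb E_0F^2=1$ and
$$\mathbb E_0[\zeta F]=\sqrt d\cdot\tfrac2\pi\arcsin(d^{-1/2})\ge\tfrac2\pi .$$
Since $|F-\operatorname{clip}(F)|\le F^2/4$, we obtain
$$\mathbb E_1|F+\chi_u(z)F'|\ge\mu+\tfrac12\left(\tfrac2\pi-\tfrac14\right)^2>\mu+0.07 .$$
Given $(i,z)$, these $N$ terms are independent and have variance at most $4$. Chebyshev's inequality finishes the proof. $\blacksquare$

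**Lemma 3.2.** *A two-way protocol that distinguishes $P_0$ from $P_1$ with advantage $1/4$ communicates $\Omega(d^2)$ bits.*

*Proof.* We may assume that the protocol is deterministic. Let $C$ be its cost, and let $\mathcal R=\mathcal A\times\mathcal B$ be one of its rectangles. Under $P_0$ conditioned on $\mathcal R$, let $f_i$ and $g_i$ be the densities of column $i$ of $\xi$ and of $\xi'$, relative to the uniform law on $\{\pm1\}^N$. Put $K(f)=\mathbb E[f\log f]$. Before conditioning, all these columns are independent and uniform. Superadditivity of relative entropy gives
$$\sum_i\big(K(f_i)+K(g_i)\big)\le\log\frac1{P_0(\mathcal R)}.\tag{5}$$

Let $\tau=\delta N/2$ and $\tilde f=f\,\mathbf 1[f\le2^\tau]$. Then $\mathbb E\tilde f^2\le2^\tau$. Since $a\log a\ge-1$ for $a\ge0$, we also have $\mathbb E\tilde f\ge1-(K(f)+1)/\tau$.

Consider the nonnegative kernel
$$\kappa(a,b)=\mathbb E_z\prod_u\left(1+\tfrac12\chi_u(z)a_ub_u\right).$$
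It is diagonal in the Fourier basis, with eigenvalue $1$ on constants. By (4), all other eigenvalues have absolute value at most $2^{-2\tau}$. Thus, for independent uniform $a,b$,
$$\mathbb E[f_i(a)g_i(b)\kappa(a,b)]\ \ge\ \mathbb E\tilde f_i\,\mathbb E\tilde g_i-2^{-\tau}\ \ge\ 1-\frac{K(f_i)+K(g_i)+2}{\tau}-2^{-\tau}.$$
The average of the left side over $i$ is $P_1(\mathcal R)/P_0(\mathcal R)$. By (5),
$$P_0(\mathcal R)-P_1(\mathcal R)\le P_0(\mathcal R)\left(\frac{\log(1/P_0(\mathcal R))}{d\tau}+\frac2\tau+2^{-\tau}\right).$$
Sum over the rectangles on which the protocol answers "null". The transcript has entropy at most $C$, so $1/4\le C/(d\tau)+o(1)$. $\blacksquare$

It remains to express $\Phi$ as a maximum cut. We first express it as the maximum of a quadratic form.

**Lemma 3.3.** *There are absolute constants $C_1,\alpha$ and a multilinear quadratic form $Q$ in at most $C_1d$ sign variables, with coefficients in $[-C_1,C_1]$, such that*
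$$\left|\frac{\max Q}{N\sqrt d}-\alpha-\Phi(A,B)\right|\le0.01$$
*with probability $1-o(1)$ under both laws. Each coefficient is a fixed number, a fixed entry of $A$ or a fixed entry of $B$.*

*Proof.* By the standard norm bound for random sign matrices, $\|B\|_{\rm op}\le C_0\sqrt N$ with probability $1-o(1)$, for an absolute constant $C_0$. Assume this event.

Use the variables $w,z$, two vectors $x,y\in\{\pm1\}^N$, and three helper signs for each $u\in[N]$. For each $u$, form a list of twelve signs: $x_u$, $y_u$, the four factors of $\chi_u(z)$, and two copies of each helper.

- If $y_u=\chi_u(z)x_u$, the first six signs include an even number of minuses. The helpers can then balance the list. A balanced list has $36$ unequal pairs, which is the maximum possible.
- Otherwise the list has an odd number of minuses, and so at most $35$ unequal pairs.

Let $v\in\{0,\pm1\}^{66N}$ collect the half-differences of all pairs within the lists. Each coordinate of $v$ is linear in the variables, and each variable occurs in $O(1)$ coordinates. If a fraction $\nu$ of the equations $y_u=\chi_u(z)x_u$ fail, then
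$$\|v\|_2/\sqrt N\le\sqrt{36-\nu}\le6-\nu/12.\tag{6}$$
When $\nu=0$, the helpers can make the left side equal to $6$.

For each constant $\eta>0$ and large $N$, there is a matrix $R\in\{\pm1\}^{J\times66N}$ with $N\le J=O(N/\eta^2)$ such that
$$\left|\frac{\|Rv\|_1}J-\sqrt{\frac2\pi}\,\|v\|_2\right|\le\eta\sqrt N\qquad\text{for all }v\in\{0,\pm1\}^{66N}.\tag{7}$$
Indeed, for random $R$ the mean of $\|Rv\|_1/J$ is $\sqrt{2/\pi}\,\|v\|_2+O(1)$. By McDiarmid's inequality, a deviation of $\eta\sqrt N/2$ has probability at most $2e^{-\eta^2J/528}$. A union bound over the $3^{66N}$ vectors gives (7).

Add variables $t\in\{\pm1\}^J$ and define
$$Q=x^\top Aw+y^\top Bw+\frac{\theta\sqrt{Nd}}J\,t^\top Rv,\qquad\alpha=6\theta\sqrt{2/\pi},$$
where $\theta=3200C_0^2$ and $\eta=0.005/\theta$. The coefficients have the required form. Maximizing over $t$ replaces $t^\top Rv$ by $\|Rv\|_1$.

For the lower estimate, take $(w,z)$ attaining $\Phi$. Set $x=\operatorname{sign}(Aw+\chi(z)\circ Bw)$ and $y=\chi(z)\circ x$, and balance all lists. By (7), $\max Q/(N\sqrt d)\ge\Phi+\alpha-0.005$.

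For the upper estimate, take any assignment. Replacing $y$ by $\chi(z)\circ x$ changes $y^\top Bw$ by at most $2\sqrt{\nu N}\cdot C_0\sqrt{Nd}$. By (6) and (7),
$$\frac Q{N\sqrt d}\le\Phi+\alpha+0.005+2C_0\sqrt\nu-\frac{\theta\nu}{16}.$$
The last two terms sum to at most $16C_0^2/\theta=0.005$. $\blacksquare$

**Lemma 3.4.** *Let $Q=\sum_{i<j}Q_{ij}\sigma_i\sigma_j$ have $M\le n/2$ variables and coefficients in $[-1,1]$, divided between Alice and Bob in a fixed way. With public randomness and $2ps+O(\log n)$ bits, they can estimate $\max Q$ within $128\epsilon M^2$ with probability at least $2/3$.*

*Proof.* For edge weights $\omega$, call $-\sum_{i<j}\omega_{ij}\sigma_i\sigma_j$ the *excess* of the cut $\sigma$. It is twice the weight of the cut minus the total weight.

Add $M$ variables that do not occur in $Q$, and give every pair the weight $\omega_{ij}=(1-Q_{ij})/2\in[0,1]$. The excess is
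$$\tfrac12Q(\sigma)+\tfrac M2-\tfrac14\Big(\sum_i\sigma_i\Big)^2 .$$
The new variables can cancel the last term, so the maximum excess is $(\max Q+M)/2$.

Replace each variable by $L=\lfloor n/(2M)\rfloor\ge n/(4M)$ nonadjacent copies, and pad with isolated vertices. By multilinearity, the maximum excess is multiplied by $L^2$.

Give the new pairs to Alice. Each player rounds their own weights to $0$ or $1$ so that every excess changes by at most $n^{3/2}$. Such a rounding exists: independent rounding fails for a given cut with probability at most $2e^{-4n}$, by Hoeffding's inequality. The result is a simple graph.

The players run the algorithm on Alice's edges followed by Bob's. After $2p$ messages of $s$ bits, both know the final state and hence the output. They compute its excess with $O(\log n)$ more bits. On success, this excess is within $2\epsilon n^2+2n^{3/2}\le4\epsilon n^2$ of $L^2(\max Q+M)/2$. The error in $\max Q$ is at most $8\epsilon n^2/L^2\le128\epsilon M^2$. $\blacksquare$

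*Proof of Theorem 1.1.* Apply Lemma 3.4 to $Q/C_1$, with $Q$ from Lemma 3.3. For small $c$ we have $C_1d\le n/2$, and the error in $\max Q$ is at most
$$128C_1^3\epsilon d^2\le128C_1^3\sqrt c\,d^{3/2}<0.01N\sqrt d .$$
By Lemmas 3.1 and 3.3, the players distinguish $P_0$ from $P_1$ with advantage $1/3-o(1)$. Lemma 3.2 gives $2ps+O(\log n)=\Omega(\epsilon^{-4})$. Lemma 2.3 absorbs the $O(\log n)$ and supplies the term $n\log(1/\epsilon)$. The one-pass claim is Lemma 2.2. $\blacksquare$

## 4 Fast algorithm in optimal space

In this section $A$ is the adjacency matrix and $V$ is the vertex set. Let $q$ be the least power of four above a sufficiently large constant times $\epsilon^{-2}$.

> **Algorithm 1: Two-pass greedy with a mixture of seeds.**
>
> 1. Draw vertices $U=(u_1,\dots,u_q)$ and $v_1,\dots,v_q$ independently and uniformly.
> 2. **First pass.** Store all entries $A(u_i,u_j)$ and $A(u_i,v_t)$.
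> 3. Find $z\in\{\pm1\}^q$ minimizing $\sum_{i,j}A(u_i,u_j)z_iz_j$. Put $b_i=\frac1q\sum_jA(u_i,u_j)z_j$ and $\lambda^1=0$.
> 4. For $t=1,\dots,q$:
>    - Draw and store $z^t\in\{\pm1\}^q$, with independent coordinates and mean $\lambda^t$. It defines the rule $g^t(v)=\operatorname{sign}\sum_iA(v,u_i)z^t_i$.
>    - Put $\gamma^t_i=b_i-A(u_i,v_t)g^t(v_t)$ and $\lambda^{t+1}=\operatorname{clip}(\lambda^t+\gamma^t/\sqrt q)$.
> 5. For every $v\in V$, draw an independent uniform $t(v)\in[q]$.
> 6. **Second pass.** Compute each $g^{t(v)}(v)$ with one counter. Output these signs.

Let $\langle\cdot,\cdot\rangle_U$ and $\langle\cdot,\cdot\rangle_V$ be the inner products averaged over the $q$ sample positions and over $V$. Let $|\cdot|_U$ and $|\cdot|_V$ be the corresponding mean absolute values. Define functions on $V$ by
$$A_U\lambda=\frac1q\sum_i\lambda_iA(\cdot,u_i),\qquad A_Vy=\frac1n\sum_vy_vA(\cdot,v).$$
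Let $\Delta$ be the maximum of $\big||h|_U-|h|_V\big|$ over all $h=A_U\lambda+A_Vy$ with $\lambda\in[-1,1]^q$ and $y\in[-1,1]^V$. The next lemma is a form of the sampling bound in [BK26, Section 2.4]. Its proof is in Appendix A.

**Lemma 4.1.** $\mathbb E\Delta\le12/\sqrt q$.

**Lemma 4.2.** *Let $\bar g=\frac1q\sum_tg^t$. Conditionally on $U$, we have $\mathbb E|b-A_V\bar g|_U\le\Delta+6/\sqrt q$.*

*Proof.* The vertex $v_t$ is independent of $z^t$ and all earlier iterations. Given these, the mean of $\gamma^t$ is $\bar\gamma^t=b-A_Vg^t$, evaluated on $U$. Since $A$ is symmetric and $g^t=\operatorname{sign}(A_Uz^t)$,
$$\begin{aligned}\langle\lambda^t,\bar\gamma^t\rangle_U&=\langle z,A_U\lambda^t\rangle_U-\langle g^t,A_U\lambda^t\rangle_V\\&\le|A_U\lambda^t|_U-|A_U\lambda^t|_V+2|A_U(z^t-\lambda^t)|_V .\end{aligned}$$
Each coordinate of $A_U(z^t-\lambda^t)$ has second moment at most $1/q$. So $\mathbb E\langle\lambda^t,\gamma^t\rangle_U\le\Delta+2/\sqrt q$.

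Let $\|\cdot\|$ be the norm of $\langle\cdot,\cdot\rangle_U$. Clipping does not increase the distance to any $\lambda\in[-1,1]^q$, so
$$\|\lambda^{t+1}-\lambda\|^2\le\|\lambda^t-\lambda\|^2+\frac2{\sqrt q}\langle\lambda^t-\lambda,\gamma^t\rangle_U+\frac4q .$$
Sum over $t$ and take $\lambda=\operatorname{sign}\sum_t\gamma^t$. This gives
$$\Big|\sum_t\gamma^t\Big|_U\le\sum_t\langle\lambda^t,\gamma^t\rangle_U+\frac52\sqrt q .$$
In each coordinate, the $\gamma^t-\bar\gamma^t$ are martingale differences of variance at most $1$. Hence $\mathbb E|\sum_t(\gamma^t-\bar\gamma^t)|_U\le\sqrt q$. Combine the three estimates and divide by $q$. $\blacksquare$

*Proof of Theorem 1.2.* A cut $x$ has size $|E|/2-n^2f(x)/4$, where $f(x)=\langle x,A_Vx\rangle_V$. Let $f^*$ be the minimum of $f$ over cuts. Restricting an optimal cut to $U$ shows that $\mathbb E\langle z,A_Uz\rangle_U\le f^*+1/q$.

Write $h=A_U\lambda+A_Vy$, with $\lambda,y$ as in the definition of $\Delta$. The minimax theorem gives
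$$\min_{x\in[-1,1]^V}\big(|A_Uz-A_Vx|_U+|A_Uz-A_Vx|_V\big)=\max_{\lambda,y}\min_x\big(\langle z,h\rangle_U-\langle x,h\rangle_V\big)\le\Delta .$$
Let $x$ be a minimizer. Then
$$\langle z,A_Uz\rangle_U-f(x)=\langle z,A_Uz-A_Vx\rangle_U+\langle x,A_Uz-A_Vx\rangle_V\ge-\Delta .$$
Applying the definition of $\Delta$ with $\lambda=0$ and $y=(\bar g-x)/2$, we also get
$$f(\bar g)-f(x)\le2|A_V(\bar g-x)|_V\le2|A_V(\bar g-x)|_U+4\Delta\le2|A_V\bar g-b|_U+6\Delta .$$
By Lemmas 4.1 and 4.2, $\mathbb Ef(\bar g)\le f^*+O(q^{-1/2})$.

Given steps 1–4, the output has independent coordinates with mean $\bar g$. Since $A$ has zero diagonal, its expected $f$-value is $f(\bar g)$. The expected loss is therefore $O(n^2/\sqrt q)$, and Markov's inequality gives success probability $2/3$.

The stored entries and the vectors $z^t$ take $O(q^2)$ bits. The current $\lambda^t$ takes $O(q\log q)$ bits, since its coordinates are multiples of $q^{-3/2}$. Each vertex needs $O(\log q)$ bits for its counter, its index $t(v)$ and a pointer to the list of its sample positions. The total is $O(q^2+n\log q)$.

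An edge with no endpoint in $U$ is discarded in constant time. The at most $nq$ other edges take total time $O(nq+q^2)$, and steps 3–4 take time $2^{O(q)}$. For a single pass, store all $nq$ entries $A(v,u_i)$ and perform the same computation afterwards. $\blacksquare$

## 5 One pass for r-CSPs

Constants in this section may depend on $r$. Put
$$d=\lfloor c/\epsilon^2\rfloor,\qquad T=\lceil128d\ln(400k)\rceil,\qquad h=T\lfloor n/(2rT)\rfloor .$$
For small $c$ we have $n\ge2rT$, so $n/(4r)\le h\le n/(2r)$.

There are $h$ *free* variables and $r-1$ groups of $h$ *anchors*. The remaining variables, at least $n/2$ of them, are *dummies*. The first anchor group is divided into $T$ equal parts.

Read a value of a first-group anchor as a pair $(j,\varsigma)\in[\lfloor k/2\rfloor]\times\{\pm1\}$. If $k$ is odd, the leftover value satisfies no constraint. A *page* is a pair $\pi=(j,e)$ with $e\in[k]^{r-2}$. There are $P=\lfloor k/2\rfloor k^{r-2}$ pages.

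Draw independent uniform vectors $\sigma^1,\dots,\sigma^{kd}\in\{\pm1\}^T$. For each free variable $v$ and page $\pi$, draw a uniform function $\phi_{v,\pi}:[kd]\to[k]$. For $a\in[k]$, form the coordinatewise majority
$$M_{v,\pi,a}=\operatorname{sign}\sum_{i:\ \phi_{v,\pi}(i)=a}\sigma^i\in\{\pm1\}^T .$$

The stream has two parts.

1. There is a constraint on each free $v$ together with one anchor from every group. Suppose the first anchor lies in part $t$, and the values are $a,(j,\varsigma),e$. The constraint holds exactly when $M_{v,(j,e),a}(t)=\varsigma$.
2. A *query* $(\pi,i)$, with $\pi=(j,e)$ and $i\in[kd]$, prescribes the value $(j,\sigma^i(t))$ for part $t$ of the first group, and the values $e$ for the other groups. For each anchor and each set of $r-1$ dummies, a constraint requires that anchor to take its prescribed value.

**Lemma 5.1.** *For every query $(\pi,i)$, a correct algorithm assigns the value $\phi_{v,\pi}(i)$ to a uniformly random free variable $v$ with probability at least $0.6$.*

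*Proof.* Changing an anchor to its prescribed value gains at least $\binom{\lceil n/2\rceil}{r-1}\ge h^{r-1}$ constraints and loses at most $h^{r-1}$. So we may assume that the output gives all anchors their prescribed values. Assigning $a$ to $v$ then satisfies $h^{r-1}(1+\rho_a)/2$ constraints, where $\rho_a=\langle M_{v,\pi,a},\sigma^i\rangle/T$.

Let $a^*=\phi_{v,\pi}(i)$ and $\rho=1/(2\sqrt d)$. By Chebyshev's inequality, $a^*$ has at most $2d$ preimages except with probability $1/200$. Condition on such a function $\phi_{v,\pi}$.

The majority of $l$ independent signs has correlation at least $1/\sqrt{2l}$ with each of them, by Khintchine's inequality. Thus $\mathbb E\rho_{a^*}\ge\rho$. For $a\ne a^*$, independence gives $\mathbb E\rho_a=0$. By Hoeffding's inequality, all $\rho_a$ are within $\rho/4$ of their means except with probability $2ke^{-T/(128d)}\le1/200$.

Call $v$ *good* if neither exception occurs. At a good variable, any value other than $a^*$ loses at least $h^{r-1}\rho/4$ constraints. So in a successful run, the number of good variables with a wrong value is at most
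$$\frac{4\epsilon n^r}{h^{r-1}\rho}\le8\sqrt c\,(4r)^rh\le\frac h{100}.$$
The probability in the lemma is therefore at least $2/3-0.01-0.01>0.6$. $\blacksquare$

*Proof of Theorem 1.3.* Let $Z$ be the $s$-bit state after the first part of the stream. All mutual informations below are conditioned on the vectors $\sigma^i$ and the algorithm's random bits.

From $Z$ we can guess any symbol $\phi_{v,\pi}(i)$, by continuing with the query $(\pi,i)$ and reading the value of $v$. If this guess is right with probability $\beta$, data processing gives
$$I(\phi_{v,\pi}(i);Z)\ge\mathrm{kl}(\beta\,\|\,1/k),$$
where kl is the binary relative entropy. The $hPkd$ symbols are independent, and by Lemma 5.1 the average of $\beta$ over them is at least $0.6$. Convexity yields
$$s\ge hPkd\cdot\mathrm{kl}(0.6\,\|\,1/k)=\Omega(nk^r\log k/\epsilon^2).$$
The last step holds for all $k\ge2$, because $\mathrm{kl}(0.6\,\|\,1/k)$ is positive and at least $0.6\log k-1$.

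The upper bound is standard. Sample $O(n\log k/\epsilon^2)$ sets of $r$ variables in advance, and store the $k^r$-bit table of each. With probability at least $2/3$, the sample estimates the values of all $k^n$ assignments within $\epsilon n^r/2$. Output the assignment with the best estimate. As in [LNSW26], we draw the sample by a walk on a constant-degree expander. This preserves the tail bound up to constants [Gil98], and the walk takes $O(n\log k/\epsilon^2)$ bits to store. $\blacksquare$

## 6 Conclusion

For Max-Cut, the running time of [Yar14] is compatible with optimal space in any constant number of passes, apart from the cost of scanning the stream. Algorithm 1 stores a sampled submatrix and one counter per vertex, and Theorem 1.1 shows that neither cost can be avoided.

We have not determined the optimal space when the number of passes grows, or its dependence on the alphabet size beyond one pass. Our lower bounds do not address the term $2^{O(1/\epsilon^2)}$ in the running time.

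## A Omitted proofs

### A.1 Proof of Lemma 4.1

The argument is that of [BK26]. Let $U'$ be an independent copy of $U$. Let $\mathcal H$ consist of all functions $A_U\lambda+A_{U'}\lambda'+A_Vy$ with coefficients in $[-1,1]$. This class is unchanged when $u_i$ and $u_i'$ are exchanged.

Let $\sigma_1,\dots,\sigma_q$ be independent uniform signs. Jensen's inequality, symmetrization and the contraction inequality [LT91, Theorem 4.12] give, in that order,
$$\mathbb E\Delta\le\mathbb E\sup_{h\in\mathcal H}\big||h|_U-|h|_{U'}\big|\le2\,\mathbb E\sup_{h\in\mathcal H}\big|\langle\sigma,|h|\rangle_U\big|\le4\,\mathbb E\sup_{h\in\mathcal H}\big|\langle\sigma,h\rangle_U\big|.$$
Since $A$ is symmetric, the last supremum equals $|A_U\sigma|_U+|A_U\sigma|_{U'}+|A_U\sigma|_V$. Given $U$ and $U'$, each coordinate of $A_U\sigma$ has second moment at most $1/q$. Each of the three terms therefore has expectation at most $1/\sqrt q$. $\blacksquare$
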